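# Random Knapsack with Profits Determined by Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random instances of the 0/1 knapsack problem in which the profit of every item is a fixed function $g$ of its weight. The known polynomial bounds on the number of dominating (Pareto-optimal) solutions do not cover such instances, because no randomness remains once the weights are fixed. For independent uniform weights on a compact interval and a non-negative analytic $g$, we prove that there are exactly three regimes. The expected number of dominating solutions is $2^n$ if $g(w)=aw$ with $a>0$. It is $e^{\Theta(\sqrt n)}$ if $g(w)=aw+b$ with $a>0$ and $b\ne0$. In every other case it is polynomial, and the Nemhauser/Ullmann algorithm runs in expected polynomial time.

If $g$ is smooth and its $m$-th derivative has no zero for some $m\ge2$, we obtain the bound $O(n^{m+1})$ for independent weights with bounded, possibly different densities on a compact interval. In this model the exponent is optimal for every $m$. The polynomial bounds follow from a general theorem for any fixed number of linear criteria and any fixed family of feasible sets. Apart from a moment bound, it asks only for independent items whose distributions have polynomial Fourier decay. In particular, a single random parameter per item on a non-degenerate curve suffices.

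**Keywords**

knapsack problem, Pareto-optimal solutions, correlated instances, smoothed analysis, Fourier decay

## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n$ items with weights $w_i\ge0$ and profits $p_i\ge0$, together with a capacity. One seeks a most profitable subset of $[n]=\{1,\dots,n\}$ whose weight is within the capacity. Although the problem is NP-hard, random instances tend to be easy, and designers of benchmarks make them harder by tying profits to weights. Several standard classes take this to the extreme and set $p_i=g(w_i)$ for a fixed function $g$. With weights scaled to $[0,1]$, Pisinger's collection [11] includes

- *subset sum* instances, with $g(w)=w$,
- *strongly correlated* instances, with $g(w)=w+\frac1{10}$, and
- *circle* instances, with $g(w)=c\sqrt{4-(w-2)^2}$ for a constant $c>0$.

Beier and Vöcking [2] explained why many random instances are easy. For adversarial weights and independent profits in $[0,1]$ with densities at most $\phi$, they proved that the expected number of Pareto-optimal fillings is $O(\phi n^4)$. Beier, Röglin and Vöcking [1] improved this to $O(\phi n^2)$. Röglin and Teng [13] obtained a polynomial bound for any fixed number $d$ of criteria. Moitra and O'Donnell [8] reduced its dependence on $n$ to $n^{2(d-1)}$, and Brunsch and Röglin [4] refined these results and allowed coefficients that are fixed to zero. See [3] for lower bounds and [12] for a survey.

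All these upper bounds assume that, in every criterion but one, the non-zero coefficients are drawn independently from bounded densities. A profit may be correlated with its weight, but it must carry noise of its own, and the bounds diverge as this noise tends to zero. Beier and Vöcking use this divergence to explain why correlated instances are harder. It suggests that instances with $p_i=g(w_i)$, which have no such noise, should have very many Pareto-optimal fillings.

In this paper, we ask whether they do. For analytic $g$, the answer is no unless $g$ is affine. Curvature can take the place of noise.

### 1.1 Dominating sets

We work with a fixed number $d\ge2$ of criteria, all to be maximized. Item $i$ has a random vector $Z_i\in\mathbb R^d$, and a set $S\subseteq[n]$ has the value $Z(S)=\sum_{i\in S}Z_i$. A family $\mathcal F\subseteq 2^{[n]}$ of feasible sets is fixed before the vectors are drawn. Its *front* $P(\mathcal F)$ consists of the coordinatewise maximal points of $\{Z(S):S\in\mathcal F\}$, and we write $q(\mathcal F)=|P(\mathcal F)|$. As in [2], a feasible set is called *dominating* if its value lies on the front. Thus $q(\mathcal F)$ is the number of dominating sets, where sets of equal value count once.

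The knapsack problem corresponds to $Z_i=(-w_i,p_i)$ and $\mathcal F=2^{[n]}$. In this case we simply write $q$, and we denote the weight and profit of $S$ by $w(S)$ and $p(S)$. For every capacity, some dominating set is optimal.

The algorithm of Nemhauser and Ullmann [10] computes the fronts of $2^{[1]},\dots,2^{[n]}$ in turn, each by merging the previous front with a translate of itself. With unit-cost arithmetic on real numbers, it takes time $O(\sum_{i=0}^n q(2^{[i]}))$; see [12, Theorem 4]. A bound on $\mathbf E[q(\mathcal F)]$ that holds for all families therefore bounds its expected running time, up to a factor $O(n)$.

### 1.2 Our results

For uniform weights and analytic profit functions, we obtain a complete classification.

**Theorem 1.** *Let $0\le\alpha<\beta$, and let $g$ be real-analytic in a neighborhood of $[\alpha,\beta]$ and non-negative on $[\alpha,\beta]$. Suppose the weights are independent and uniform on $[\alpha,\beta]$, and $p_i=g(w_i)$.*

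*(a) If $g(w)=aw$ with $a>0$, then $q=2^n$ almost surely.*

*(b) If $g(w)=aw+b$ with $a>0$ and $b\neq0$, then $\mathbf E[q]=e^{\Theta(\sqrt n)}$.*

*(c) In all other cases, $\mathbf E[q]$ is bounded by a polynomial in $n$ that depends on $g$.*

This theorem summarizes the following more detailed results.

- *Distributions with Fourier decay:* Suppose the item vectors are independent and uniformly bounded, and their Fourier transforms are uniformly $O(|\xi|^{-s})$ for some $s\in(0,1)$. Then $\mathbf E[q(\mathcal F)]=O(n^{(1+1/s)(d-1)})$ for every family $\mathcal F$. The vectors need not have densities, and their coordinates may be dependent. This is proved in Section 2.

- *Distributions on curves:* Let $g$ be smooth on a compact interval, and suppose $g^{(m)}$ has no zero there for some $m\ge2$. For independent weights with densities at most $\phi$ on this interval, $\mathbf E[q]=O(\phi^mn^{m+1})$. Real-valued circle instances have $O(n^3)$ dominating sets in expectation. We also determine which analytic curves in $\mathbb R^d$ give polynomial fronts for all families. See Section 3.

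- *Lower bound:* For $g(w)=w+w^m$, there are weight distributions with densities at most $8$, not all identical, for which $\mathbf E[q]=\Omega(n^{m+1}/\log^{2m+1}n)$. So the exponent $m+1$ is optimal, and the quadratic bound of [1] does not extend to our setting. See Section 4.

- *Affine profit functions:* For strongly correlated instances with weights uniform on $[0,1]$, we show $\mathbf E[q]=e^{(1+o(1))\sqrt{8n}}$. See Section 5.

The main proof bounds the size of the front in terms of itself. Two nearby points of the front differ in some item, so they witness a near-collision between one front and a random translate of another. Such collisions are rare compared with the sizes of these two fronts. Hence, for the worst family, at least half of the expected size comes from well-separated points, and a packing argument counts those.

Some ingredients are borrowed. Splitting the solutions according to one item and revealing that item last is the technique of the isolation lemma [9] and of [1]. Our collision estimate is a discrete version of the Fourier argument that Falconer used for distance sets [5]. The lower bound exploits that logarithmically many random numbers have finely spaced subset sums, a phenomenon studied by Lueker [7].

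Our results complement those in [1, 2, 4, 8, 13] and do not contain them, since those papers allow one criterion to be completely adversarial. We do not know whether our exponents are optimal for $d>2$, or for a particular curve such as the circle with uniform weights.

## 2 Distributions with Fourier decay

Let $|\cdot|$ be the Euclidean norm. For a finite measure $\sigma$ on $\mathbb R^d$, put $\hat\sigma(\xi)=\int e^{-2\pi i\,\xi\cdot z}\,d\sigma(z)$. We call a random vector $Z$ *$(K,s)$-spread* if there is a finite positive measure $\sigma$ such that

$$\mathbf{Pr}[Z\in E]\le\sigma(E)\ \text{ for all Borel sets }E,\qquad |\hat\sigma(\xi)|\le (K/|\xi|)^s\ \text{ for all }\xi\ne0 .$$

The decay is required only of the majorant $\sigma$. This will allow us to handle bounded densities on curves without any smoothness assumption on the densities.

**Theorem 2.** *Let $d\ge2$ and $0<s<1$. Suppose $Z_1,\dots,Z_n\in\mathbb R^d$ are independent and $(K,s)$-spread, with $\mathbf E[|Z_i|^{d-1}]\le\mu^{d-1}$ for all $i$. Then, for every $\mathcal F\subseteq2^{[n]}$,*

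$$\mathbf E[q(\mathcal F)]\le C\left(1+K\mu\, n^{1+1/s}\right)^{d-1},$$

*where $C$ depends only on $d$ and $s$.*

*Proof.* Throughout the proof, $C$ denotes constants that depend only on $d$ and $s$ and may change from line to line. An *antichain* is a finite subset of $\mathbb R^d$ in which no two points are comparable coordinatewise. Every front is an antichain. A set is *$r$-separated* if its points have pairwise distances at least $r$.

We first observe that antichains behave like $(d-1)$-dimensional sets.

**Lemma 3.** *An $r$-separated antichain has at most $C(1+\rho/r)^{d-1}$ points in any ball of radius $\rho$.*

*Proof.* Let $v$ be the difference of two distinct points of the antichain. Write $v=u+t\mathbf 1$, where $u$ is orthogonal to $\mathbf 1=(1,\dots,1)$. As $v$ has both a positive and a negative coordinate, $|t|\le|u|$. Hence $|v|^2=|u|^2+dt^2\le(d+1)|u|^2$. The projection along $\mathbf 1$ therefore maps the points in question injectively to an $(r/\sqrt{d+1})$-separated subset of a $(d-1)$-dimensional ball of radius $\rho$. Comparing volumes gives the bound. □

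The next lemma bounds the number of near-collisions between two antichains when one of them is translated at random.

**Lemma 4.** *Let $A$ and $B$ be fixed $r$-separated antichains, and let $Z$ be $(K,s)$-spread. Then*

$$\sum_{a\in A}\sum_{b\in B}\mathbf{Pr}\big[\,|a-b-Z|\le4r\,\big]\le C\,(Kr)^s\sqrt{|A|\,|B|}.$$

*Proof.* The vector $Z/r$ is $(Kr,s)$-spread, so we may assume $r=1$. The Gaussian $G(x)=e^{-\pi|x|^2}$ is its own Fourier transform, and $G(x)\ge e^{-16\pi}$ for $|x|\le4$. Put $F_A(\xi)=\sum_{a\in A}e^{2\pi i\,\xi\cdot a}$ and

$$J(A)=\int G(\xi)\,|\xi|^{-s}\,|F_A(\xi)|^2\,d\xi .$$

The sum in the lemma is at most $e^{16\pi}$ times

$$\sum_{a,b}\int G(a-b-z)\,d\sigma(z)=\int G(\xi)\,F_A(\xi)\,\overline{F_B(\xi)}\,\hat\sigma(\xi)\,d\xi\le K^s\sqrt{J(A)J(B)},$$

by the Cauchy–Schwarz inequality. It remains to show $J(A)\le C|A|$.

Let $\rho\ge1$. For a fixed $a\in A$, we group the points $a'\in A$ according to the integer $j\ge1$ with $(j-1)\rho\le|a-a'|<j\rho$. Lemma 3 then gives

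$$\begin{aligned}\int G(\rho\xi)\,|F_A(\xi)|^2\,d\xi&=\rho^{-d}\sum_{a,a'\in A}G\Big(\frac{a-a'}{\rho}\Big)\\&\le\rho^{-d}\,|A|\sum_{j\ge1}C(1+j\rho)^{d-1}e^{-\pi(j-1)^2}\le\frac{C|A|}{\rho}.\end{aligned}$$

Now $|\xi|^{-s}=c_s\int_0^\infty G(t\xi)\,t^{s-1}dt$ for a constant $c_s>0$, and $G(\xi)G(t\xi)=G(\sqrt{1+t^2}\,\xi)$. Consequently,

$$J(A)\le C|A|\int_0^\infty\frac{t^{s-1}}{\sqrt{1+t^2}}\,dt .$$

The last integral is finite because $0<s<1$. □

We return to the theorem. Keeping the distributions of the items fixed, define

$$M=\max_{\mathcal F\subseteq2^{[n]}}\mathbf E[q(\mathcal F)]\le2^n,$$

and let $\mathcal F$ attain this maximum. For $x\in P(\mathcal F)$, let $\Delta(x)>0$ be the distance from $x$ to the nearest other point of $P(\mathcal F)$, with $\Delta(x)=\infty$ if there is none. Let $N_r$ be the number of points $x\in P(\mathcal F)$ with $r\le\Delta(x)<2r$.

**Lemma 5.** *For every $r>0$, $\ \mathbf E[N_r]\le C\,n\,(Kr)^sM$.*

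*Proof.* For $i\in[n]$, consider the families

$$\mathcal F_i^0=\{S\in\mathcal F: i\notin S\},\qquad\mathcal F_i^1=\{S\setminus\{i\}:S\in\mathcal F,\ i\in S\}.$$

Let $A_i\subseteq P(\mathcal F_i^0)$ and $B_i\subseteq P(\mathcal F_i^1)$ be maximal $r$-separated subsets, chosen greedily in lexicographic order. They are determined by the vectors $Z_j$ with $j\neq i$. Every point of either front is within distance $r$ of the corresponding subset.

Let $x$ be counted by $N_r$, and let $y$ be a nearest other point of the front. Write $x=Z(S)$ and $y=Z(T)$ with $S,T\in\mathcal F$, and choose an item $i$ that belongs to exactly one of $S$ and $T$. A dominating set remains dominating in every subfamily that contains it. So one of $x,y$ lies in $P(\mathcal F_i^0)$, and the other lies in $P(\mathcal F_i^1)+Z_i$. Since $|x-y|<2r$, there are $a\in A_i$ and $b\in B_i$ with

$$|a-b-Z_i|\le4r\qquad\text{and}\qquad|x-a|\le3r .$$

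Charge $x$ to the triple $(i,a,b)$. The points counted by $N_r$ form an $r$-separated antichain. By Lemma 3, each triple is charged at most $C$ times, so that

$$N_r\le C\sum_{i=1}^n\#\{(a,b)\in A_i\times B_i:|a-b-Z_i|\le4r\}.$$

In the $i$-th term, we condition on all vectors except $Z_i$ and apply Lemma 4. This yields

$$\mathbf E[N_r]\le C(Kr)^s\sum_{i=1}^n\mathbf E\Big[\sqrt{|A_i||B_i|}\Big]\le C(Kr)^s\sum_{i=1}^n\frac{\mathbf E[q(\mathcal F_i^0)]+\mathbf E[q(\mathcal F_i^1)]}2 .$$

Each of the last $n$ terms is at most $M$. □

Let $r_0>0$. Summing Lemma 5 over $r=r_0/2,\,r_0/4,\dots$ shows that the expected number of points with $\Delta(x)<r_0$ is at most $C_1n(Kr_0)^sM$, where $C_1=C_1(d,s)$. We choose

$$r_0=\frac{1}{K\,(2C_1n)^{1/s}},$$

which makes this bound equal to $M/2$.

The remaining points of the front form an $r_0$-separated antichain in the ball of radius $L=\sum_i|Z_i|$ around the origin. By Lemma 3 and Minkowski's inequality,

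$$M\le\frac M2+C\,\mathbf E\big[(1+L/r_0)^{d-1}\big]\le\frac M2+C\,(1+n\mu/r_0)^{d-1}.$$

Since $M$ is finite, we may subtract $M/2$ from both sides, and Theorem 2 follows. □

## 3 Distributions on curves

Let $I$ be a compact interval of positive length, and let $m\ge2$. A smooth curve $\gamma:I\to\mathbb R^d$ has *type at most $m$* if, for every $t\in I$, the derivatives $\gamma'(t),\dots,\gamma^{(m)}(t)$ span $\mathbb R^d$. For a plane curve, type at most $2$ means that the curvature vanishes nowhere.

### 3.1 Analysis

We let an adversary choose a bounded translate of the curve for each item, together with a bounded density along it.

**Theorem 6.** *Let $\gamma:I\to\mathbb R^d$ have type at most $m$. Suppose $Z_i=c_i+\gamma(t_i)$, where the $c_i$ are fixed vectors with $|c_i|\le1$, and the $t_i\in I$ are independent with densities at most $\phi$. Then, for every $\mathcal F\subseteq2^{[n]}$,*

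$$\mathbf E[q(\mathcal F)]=O\big((\phi^m n^{m+1})^{d-1}\big),$$

*with a constant depending only on $\gamma$ and $m$.*

*Proof.* We show that each $Z_i$ is $(O(\phi^m),1/m)$-spread. The theorem then follows from Theorem 2, as the vectors are bounded and $\phi\ge1/|I|$.

Let $\sigma$ be $\phi$ times the image of Lebesgue measure on $I$ under $t\mapsto c_i+\gamma(t)$. This measure majorizes the distribution of $Z_i$. It suffices to prove that

$$\Big|\int_Ie^{-i\lambda\,\eta\cdot\gamma(t)}\,dt\Big|=O(\lambda^{-1/m})\tag{1}$$

uniformly over $\lambda>0$ and unit vectors $\eta$. This estimate is classical, and we recall its derivation from van der Corput's lemma [14, Chapter VIII, Proposition 2]. The lemma states that if $\psi$ is smooth and real, $k\ge2$, and $|\psi^{(k)}|\ge\varepsilon$ on an interval, then the integral of $e^{i\lambda\psi}$ over that interval has absolute value at most $c_k(\varepsilon\lambda)^{-1/k}$.

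For $\lambda\le1$, estimate (1) is trivial, so let $\lambda>1$. By compactness, there is an $\varepsilon>0$ with $\max_{1\le k\le m}|\eta\cdot\gamma^{(k)}(t)|\ge2\varepsilon$ for all $\eta$ and $t$. Divide $I$ into finitely many intervals on which each of $\gamma',\dots,\gamma^{(m)}$ varies by at most $\varepsilon$. For each such interval and each $\eta$, there is a $k\le m$ with $|\eta\cdot\gamma^{(k)}|\ge\varepsilon$ on the whole interval. If $k\ge2$, van der Corput's lemma bounds the contribution of the interval by $O(\lambda^{-1/k})$. If $k=1$, integration by parts bounds it by $O(1/\lambda)$, because $\gamma''$ is bounded. This proves (1). □

The theorem applies to every analytic curve that is not contained in an affine hyperplane. Here and below, analytic means real-analytic in a neighborhood of $I$. Indeed, the derivatives of such a curve at any point span $\mathbb R^d$, since otherwise some $\eta\cdot\gamma$ with $\eta\ne0$ would be constant. The set of points at which the first $m$ derivatives span is open. By compactness, a single $m$ works for all of $I$.

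### 3.2 Applications

We begin with the knapsack problem. If $g^{(m)}$ has no zero, then the curve $w\mapsto(-w,g(w))$ has type at most $m$.

**Corollary 7.** *Let $g\ge0$ be smooth on a compact interval $I\subset\mathbb R_{\ge0}$, and suppose $g^{(m)}$ has no zero in $I$ for some $m\ge2$. Let the weights be independent with densities at most $\phi$ on $I$, and let $p_i=g(w_i)$. Then $\mathbf E[q]=O(\phi^mn^{m+1})$, and the Nemhauser/Ullmann algorithm takes expected time $O(\phi^mn^{m+2})$.*

The profit function of the circle instances has a vertical tangent at $w=0$, but the underlying curve is smooth. It is given by $w=2-2\cos t$ and $p=2c\sin t$ for $t\in[0,\pi/3]$, and has type at most $2$. If $w$ is uniform on $[0,1]$, then $t$ has density $2\sin t\le2$.

**Corollary 8.** *Circle instances with independent weights uniform on $[0,1]$ satisfy $\mathbf E[q]=O(n^3)$ and are solved in expected time $O(n^4)$.*

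A very small amount of curvature is enough. If $Z$ is $(K,s)$-spread and $\Lambda$ is an invertible matrix, then $\Lambda Z$ is $(K\|\Lambda^{-1}\|,s)$-spread, because $|\Lambda^{\mathsf T}\xi|\ge|\xi|/\|\Lambda^{-1}\|$. For $0<\kappa\le1$, we have $(-w,w+\kappa w^m)=\Lambda(w,w^m)$ for a matrix $\Lambda$ with $\|\Lambda^{-1}\|\le2/\kappa$. By the proof of Theorem 6, the vector $(w,w^m)$ is $(O(\phi^m),1/m)$-spread, so Theorem 2 gives the following bound.

**Corollary 9.** *Fix $m\ge2$ and let $0<\kappa\le1$. If the weights are independent with densities at most $\phi$ on $[0,1]$, and $p_i=w_i+\kappa w_i^m$, then $\mathbf E[q]=O(\phi^mn^{m+1}/\kappa)$.*

For comparison, adding independent uniform noise of width $\kappa$ to the profits of a subset sum instance gives the bound $O(n^2/\kappa)$ by [1]. Bending the line $p=w$ by $\kappa$ gives the same dependence on $\kappa$, and uses no additional randomness.

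Theorem 6 also covers knapsack problems with several constraints. Suppose, for example, that an item of size $t$ consumes the amounts $t,t^2,\dots,t^{d-1}$ of $d-1$ resources and has profit $t^d$. This curve has type at most $d$. For independent sizes uniform on $[0,1]$, the expected size of the front is $O(n^{d^2-1})$.

For $d\ge3$, the maximal points among $N$ vectors can be found in time $O(N\log^{d-2}N)$ [6], and in our setting $\log N=O(n)$. Hence the Nemhauser/Ullmann algorithm solves the multidimensional knapsack problem in expected polynomial time for every fixed curve and density bound covered by Theorem 6.

Finally, we classify all analytic curves, including those that lie in a hyperplane.

**Theorem 10.** *Let $\gamma:I\to\mathbb R^d$ be analytic, and let $Z_i=\gamma(t_i)$ with the $t_i$ independent and uniform on $I$. Let $V$ be the linear span of the differences $\gamma(t)-\gamma(t')$. If $V$ is spanned by vectors with non-negative coordinates, then $\max_{\mathcal F}\mathbf E[q(\mathcal F)]$ is polynomially bounded in $n$. Otherwise, the family $\mathcal F$ of all sets of size $\lfloor n/2\rfloor$ almost surely has $q(\mathcal F)=\binom n{\lfloor n/2\rfloor}$.*

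*Proof.* Suppose $V$ has a basis $v_1,\dots,v_\ell$ of non-negative vectors. Fix $t_0\in I$ and write $\gamma(t)=\gamma(t_0)+\sum_j\zeta_j(t)v_j$. Then $\zeta$ is an analytic curve in $\mathbb R^\ell$ that lies in no affine hyperplane.

Split a given family into $n+1$ classes according to cardinality. Within a class, the values $Z(S)$ correspond bijectively to the values $\sum_{i\in S}\zeta(t_i)$, and domination with respect to $\zeta$ implies domination with respect to $Z$. So the front of the class is no larger than its front with respect to $\zeta$. The latter has at most one point if $\ell\le1$. If $\ell\ge2$, it has polynomial expected size by Theorem 6.

If there is no such basis, some linear functional $f$ vanishes on $V\cap\mathbb R^d_{\ge0}$ but not on $V$. The function $f\circ\gamma$ is analytic and not constant, so the independent variables $f(Z_i)$ have no atoms. Almost surely, then, the numbers $f(Z(S))$ are pairwise distinct. If $|S|=|T|$ and $Z(S)\ge Z(T)$ coordinatewise, then $Z(S)-Z(T)\in V\cap\mathbb R^d_{\ge0}$. This gives $f(Z(S))=f(Z(T))$, and hence $S=T$. □

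## 4 Lower bound

We now show that Corollary 9 is tight up to logarithmic factors when $\phi$ is constant and $\kappa$ is at least inverse polynomial. In particular, the exponent in Corollary 7 is optimal. So is the exponent in Theorem 2 for $d=2$ and $s=1/m$.

**Theorem 11.** *Fix an integer $m\ge2$ and a constant $c\ge0$, and let $n^{-c}\le\kappa\le1$. There are distributions on $[0,1]$ with densities at most $8$, one for each item, such that independent weights drawn from them and profits $p_i=w_i+\kappa w_i^m$ give*

$$\mathbf E[q]=\Omega\Big(\frac{n^{m+1}}{\kappa\,\log^{2m+1}n}\Big).$$

*Proof.* Let $n$ be sufficiently large, and put

$$k=\lceil\log_2(n^m/\kappa)\rceil,\qquad\theta=\frac kn,\qquad h=k\theta,\qquad\delta=\kappa h^m,\qquad N=\Big\lfloor\frac1{64h}\Big\rfloor .$$

Then $k=\Theta(\log n)$ and $N=\Theta(n/k^2)$. We use three classes of items:

- $\lfloor n/3\rfloor$ *large* items with weights uniform on $[\frac12,1]$,
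- $N$ *medium* items with weights uniform on $[\frac18,\frac14]$, and
- at least $n/2$ remaining *small* items with weights uniform on $[0,\frac18]$.

The large and medium items create almost $n^2$ short windows in the front. The lightest small items then fill each window with almost $n^{m-1}/\kappa$ points.

We assume that all weights are distinct, which holds almost surely. Call a medium weight $a$ *good* if there is a next larger medium weight and it is at least $a+4h$. A *base* consists of the $j$ heaviest items, for some $1\le j\le\lfloor n/3\rfloor$, together with one medium item of good weight. Write $e(T)=\sum_{i\in T}w_i^m$, so that $p(T)=w(T)+\kappa e(T)$.

**Lemma 12.** *If $B$ is a base and $w(T)\le w(B)+h$, then $e(T)\le e(B)+h^m$.*

*Proof.* Let $v_1>\dots>v_j$ be the large weights in $B$, and let $a$ be its medium weight. Note that $h<a\le v_j/2$. Let $t_1\ge t_2\ge\cdots$ be the weights in $T$, padded with zeros. Then $t_i\le v_i$ for $i\le j$. Define

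$$D=\sum_{i\le j}(v_i-t_i),\qquad b=t_{j+1},\qquad\lambda=\sum_{l=0}^{m-1}v_j^{\,l}\,b^{\,m-1-l}.$$

For $i\le j$, we have $v_i\ge v_j$ and $t_i\ge b$, and therefore $v_i^m-t_i^m\ge\lambda(v_i-t_i)$. Thus it suffices to prove

$$\sum_{i>j}t_i^m\le a^m+h^m+\lambda D.\tag{2}$$

The assumption on $w(T)$ says that $\sum_{i>j}t_i\le a+h+D$.

First suppose $b\le a$. Decrease the numbers $t_i$ with $i>j$ by a total of at most $D$, so that their sum is at most $a+h$. This lowers the left side of (2) by at most $ma^{m-1}D$, and

$$ma^{m-1}\le(2a)^{m-1}\le v_j^{m-1}\le\lambda .$$

The decreased numbers lie in $[0,a]$ and have sum at most $a+h$. By convexity, their $m$-th powers sum to at most $a^m+h^m$. This gives (2).

Now suppose $b>a$. Since $a$ is good, $b\ge a+4h$. With $R=\sum_{i>j+1}t_i$, we obtain

$$D\ge R+b-a-h\ge R+\tfrac34(b-a).$$

From $b\le v_j$ we get $b^{m-1}\le\lambda/m\le\lambda/2$. Together with $a\le v_j/2$, this implies

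$$\frac{b^m-a^m}{b-a}=\sum_{l=0}^{m-1}a^lb^{m-1-l}\le b^{m-1}+\frac{\lambda-b^{m-1}}2\le\frac34\lambda .$$

Hence

$$\sum_{i>j}t_i^m\le b^m+b^{m-1}R\le a^m+\lambda\big(\tfrac34(b-a)+R\big)\le a^m+\lambda D,$$

and (2) holds in this case, too. □

Let $B$ be a base, and let $U$ be a set of small items with $w(U)\le h$. There is a dominating set $T$ with $w(T)\le w(B\cup U)$ and $p(T)\ge p(B\cup U)$. By Lemma 12,

$$w(T)+\kappa e(B)+\delta\ge p(T)\ge w(B)+w(U)+\kappa e(B).$$

So some dominating set has its weight in the interval

$$[\,w(B)+w(U)-\delta,\ w(B)+w(U)\,].\tag{3}$$

The number of small items of weight at most $\theta$ is binomial with mean at least $4k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$. Condition on the set of these items, assume that there are at least $k$, and select the first $k$ by index. Their weights are independent and uniform on $[0,\theta]$, and every subset $U$ of them satisfies $w(U)\le h$.

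Let $X$ be the number of distinct values of $\lfloor w(U)/\delta\rfloor$ over these $2^k$ subsets. Let $Y$ be the number of ordered pairs $(U,U')$ with the same value. For $U\ne U'$, revealing an item of the symmetric difference last shows that $\mathbf{Pr}[\,|w(U)-w(U')|<\delta\,]\le2\delta/\theta$. Also,

$$\frac\delta\theta=\frac{\kappa\,k^{2m-1}}{n^{m-1}}\ge2^{-k}.$$

Hence $\mathbf E[Y]\le2^k+4^k\cdot2\delta/\theta\le4^k\cdot3\delta/\theta$. The Cauchy–Schwarz inequality gives $X\ge4^k/Y$, and Jensen's inequality then gives $\mathbf E[X]\ge\theta/(3\delta)$.

For a fixed base $B$, a given weight lies in the intervals (3) for at most two values of $\lfloor w(U)/\delta\rfloor$. So the front has at least $X/2$ points with weights in the window $[w(B)-\delta,\,w(B)+h]$. The windows of different bases are disjoint, because their lengths are at most $2h$ and the weights of different bases differ by at least $4h$.

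Each of the $N-1$ gaps between consecutive medium weights is at least $4h$ with probability $(1-32h)^N\ge1/2$. Thus the expected number of bases is at least $\lfloor n/3\rfloor(N-1)/2$. The number of bases is independent of the small items. Altogether,

$$\mathbf E[q]\ge\Big\lfloor\frac n3\Big\rfloor\cdot\frac{N-1}2\cdot\frac12\cdot\frac{\theta}{6\delta}=\Omega\Big(\frac{n^{m+1}}{\kappa\,k^{2m+1}}\Big),$$

which proves Theorem 11. □

## 5 Affine profit functions

It remains to treat items that lie on a straight line. For the strongly correlated instances, we determine the leading term of $\ln\mathbf E[q]$. It does not depend on the size of the additive constant.

**Theorem 13.** *Fix $0\le\alpha<\beta$ and $a,b>0$. Let the weights be independent and uniform on $[\alpha,\beta]$, and let $p_i=aw_i+b$. Then*

$$\ln\mathbf E[q]=(1+o(1))\sqrt{\frac{8\beta n}{\beta-\alpha}} .$$

*Proof.* After scaling the profits, we may assume $a=1$, so that $p(S)=w(S)+b|S|$. Almost surely, all subsets have different weights. Put $\phi=1/(\beta-\alpha)$. Let $W_k$ be the total weight of the $k$ lightest items, and call $w(S)-W_{|S|}$ the *slack* of $S$. Let $N(x)$ be the number of sets with slack at most $x$.

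**Lemma 14.** *For fixed $x>0$, $\ \mathbf E[N(x)]\le1+2n\,e^{\sqrt{8\phi xn}}$ and $\mathbf E[N(x)^2]=e^{O(\sqrt n)}$.*

*Proof.* Let $S$ have size $k\ge1$. Let $j$ be the $k$-th lightest item, and let $D$ be the symmetric difference between $S$ and the set of the $k$ lightest items. The pair $(j,D)$ determines $S$, and the slack of $S$ equals $\sum_{i\in D}|w_i-w_j|$. For every $\theta>0$, it follows that

$$N(x)\le1+\sum_{j=1}^n2e^{\theta x}\prod_{i\ne j}\big(1+e^{-\theta|w_i-w_j|}\big).$$

Given $w_j$, the factors of the product are independent. Each has mean at most $1+2\phi/\theta$ and second moment at most $1+6\phi/\theta$. The choice $\theta=\sqrt{2\phi n/x}$ gives both bounds. □

*Upper bound.* Let $S$ be a dominating set of size $k$, and let $j\ge k$ be maximal with $W_j\le w(S)$. Then $w(S)\le W_j+\beta$. The $j$ lightest items cannot be more profitable than $S$, so

$$W_j+bj\le w(S)+bk\le W_j+\beta+bk .$$

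Hence $j-k\le\beta/b$, and the slack of $S$ is at most $x_0=\beta(1+\beta/b)$.

A better bound holds on the event $\mathcal E$ that all gaps between consecutive weights are smaller than $b$. This event fails with probability $e^{-\Omega(n)}$. Suppose that $\mathcal E$ holds, $k<n$, and $w(S)\ge W_{k+1}$. We can pass from the lightest set of size $k+1$ to the heaviest one by repeatedly exchanging an item for the next heavier item. Each exchange adds less than $b$ to the weight, and the final set weighs at least $w(S)$. Along the way we meet a set $T$ with $w(S)-b<w(T)\le w(S)$. Then $p(T)>p(S)$, which is a contradiction.

On $\mathcal E$, therefore, every dominating set has slack at most $\beta$. By the Cauchy–Schwarz inequality and Lemma 14,

$$\mathbf E[q]\le\mathbf E[N(\beta)]+\sqrt{\mathbf E[N(x_0)^2]\;\mathbf{Pr}[\neg\mathcal E]}=O\big(n\,e^{\sqrt{8\phi\beta n}}\big).$$

*Lower bound.* Every set $S\ne[n]$ with $w(S)<W_{|S|+1}$ is dominating, since any lighter set has at most $|S|$ items and hence a smaller profit. Fix $0<\varepsilon<(\beta-\alpha)/2$, and put

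$$\tau=\beta-\varepsilon,\qquad j=\big\lfloor\sqrt{\phi\tau n/2}\big\rfloor,\qquad H=\{i:w_i\le\tau\}.$$

Consider pairs $(U,U')$ of sets of size $j$ such that the weights in $U$ lie in $[\tau-\varepsilon,\tau]$, the weights in $U'$ lie in $(\tau,\tau+\varepsilon]$, and $\sum_{i\in U\cup U'}|w_i-\tau|\le\tau$. The set $S=(H\setminus U)\cup U'$ has size $|H|$ and satisfies

$$w(S)\le W_{|H|}+\tau<W_{|H|+1}.$$

So different pairs yield different dominating sets. The expected number of pairs is

$$\frac{n!}{(j!)^2\,(n-2j)!}\;\phi^{2j}\;\mathrm{vol}\Big\{y\in[0,\varepsilon]^{2j}:\sum_ly_l\le\tau\Big\}.$$

The simplex $\{y\ge0:\sum_l y_l\le\tau\}$ has volume $\tau^{2j}/(2j)!$. The constraints $y_l\le\varepsilon$ remove a fraction of at most $2j(1-\varepsilon/\tau)^{2j}=o(1)$ of it. Moreover, $n!/(n-2j)!=n^{2j}e^{-O(1)}$, because $j=O(\sqrt n)$. Stirling's formula now gives

$$\mathbf E[q]\ge n^{-O(1)}\Big(\frac{e^2\phi\tau n}{2j^2}\Big)^{2j}\ge n^{-O(1)}e^{4j}=n^{-O(1)}e^{\sqrt{8\phi\tau n}} .$$

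Since $\varepsilon$ can be taken arbitrarily small, Theorem 13 follows. □

We can now complete the classification.

*Proof of Theorem 1.* If $g$ is not affine, then the analytic curve $w\mapsto(-w,g(w))$ lies in no line. Theorem 6 and the remark following it give a polynomial bound.

Now let $g(w)=aw+b$. If $a\le0$, the $k$ lightest items have both the smallest weight and the largest profit among all sets of size $k$, so $q\le n+1$. This completes part (c).

If $a>0$ and $b=0$, every set is dominating, and almost surely all sets have different weights. This is part (a).

For $a>0$ and $b>0$, part (b) follows from Theorem 13. For $a>0$ and $b<0$, we use the symmetry observed by Beier and Vöcking [2]. A set is dominating if and only if its complement is dominating in the instance with weights and profits interchanged. That instance has weights $p_i$ uniform on $[g(\alpha),g(\beta)]$ and profits $p_i/a+|b|/a$, so Theorem 13 applies to it. □
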